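# Population protocols for exact majority and leader election with few state changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a population protocol, $n$ nodes meet in random pairs and update their states. Protocols are usually compared by their parallel time and their number of states. In the leader election and exact majority protocols of Bilke, Cooper, Elsässer and Radzik, the nodes count their interactions, so they rewrite their states continually. We ask how much of this rewriting is necessary. We call the number of state-changing interactions, divided by $n$, the *work*.

For exact majority we determine the trade-off between time and work. Fix $\varepsilon>0$. If a protocol with at most $n^{1-\varepsilon}$ states converges correctly, with probability at least $2/3$, within time $T$ and work $W\ge1$, then $TW=\Omega(\log^2 n)$. This holds even with an initial leader, randomized transitions and exact knowledge of $n$. Conversely, for every $1\le W\le\log n$ we give an always correct protocol with polylogarithmically many states, $O(W)$ work and $O(\log^2 n/W)$ time, with high probability and in expectation.

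Leader election behaves differently. We give an always correct protocol with polylogarithmically many states, $O(1)$ expected work and $O(\log n)$ expected time. Both of our protocols know $\lceil\log n\rceil$ and distinguish the initiator of an interaction from the responder.

## 1 Introduction

A *population protocol* [4] is run by $n$ anonymous *nodes*, each holding a state from a finite set $S$. In each *step*, an ordered pair of distinct nodes, the *initiator* and the *responder*, is chosen uniformly at random, and a common transition function updates their states. The set $S$ and the transition function may depend on $n$. A *configuration* $x$ records the number $x_a$ of nodes in each state $a$. Every state has an output.

In *exact majority voting*, each node starts with a vote $A$ or $B$, and the two counts differ. All nodes should eventually output the more frequent vote. In *leader election*, all nodes start in the same state, and exactly one should eventually output "leader".

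An execution *converges* at the first step from which its outputs stay correct. It *stabilizes* when the outputs are correct and no sequence of interactions can change them. A protocol is *always correct* if it stabilizes with probability 1. *Time* is the number of steps divided by $n$. We write $L=\lceil\log_2 n\rceil$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $n^{-\alpha}$, where any constant $\alpha$ can be obtained by adjusting the other constants.

A step is *effective* if it changes the state of a node. *Work* is the number of effective steps divided by $n$. Up to a factor of 2, it is the average number of times that a node writes to its memory. In a chemical implementation it measures the reactions that take place and consume fuel, while time measures collisions. Our lower bound counts work only up to convergence. Our upper bounds count it over the entire infinite execution.

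Bilke et al. [8] solve both problems in $O(\log^2 n)$ time by letting every node count its own interactions. The counters make the work as large as the time. Can the problems be solved quickly with constant work? If so, do they still take the same time?

### 1.1 Previous work

The four-state majority protocols [15, 18] are always correct, but need polynomial time when the margin is small. Angluin et al. [5] introduced alternating cancellation and doubling of votes, synchronized by a leader. Alistarh et al. [3] used averaging, and values that are powers of two appear in [1]. Bilke et al. [8] replaced the leader by local counters, using $O(\log^2 n)$ states. Trade-offs between time and states were given in [6]. Doty et al. [12] reached $O(\log n)$ time with $O(\log n)$ states, using loosely synchronized phases of constant length.

For leader election, Sudo et al. [20] obtained $O(\log n)$ expected time with $O(\log n)$ states, and Berenbrink et al. [7] reduced the number of states to $O(\log\log n)$. Expected stabilization time $\Omega(\log n)$ is necessary for both problems, with any number of states [3, 19]. Thus the two problems have the same optimal time. The larger time lower bounds of [1, 2, 14] concern stabilization with at most logarithmically many states.

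The closest study of the number of reactions that we know is by Doty and Heckmann [13]. They ask what a fixed reaction network can compute if all its executions are finite. Related cost measures have been studied in other models: transmissions in rumor spreading [17], energy in radio networks [10], and state changes of streaming algorithms [16]. For polylogarithmic-time majority protocols, we know of no earlier upper bound on work better than the $O(\log n)$ that follows from the running time, and of no superconstant lower bound.

### 1.2 Our contributions

Our main result is that exact majority with at most $n^{1-\varepsilon}$ states requires $TW=\Omega(\log^2 n)$, even if errors are allowed (Theorem 1). So with this many states, $O(\log n)$ time forces $\Omega(n\log n)$ state changes, and constant work forces $\Omega(\log^2 n)$ time. The same bound holds for parity.

The proof changes one or two votes and follows the resulting discrepancy between two executions. We orient each reaction from one of its reactants to the other, and let the discrepancy spread only in that direction. This alters the law of the execution by a negligible amount. If a fraction $f$ of all pairs can react, there is an orientation under which the discrepancy grows at rate $O(\sqrt f)$. Its total growth is then $\exp(O(\sqrt{TW}))$, and this has to be polynomial in $n$.

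Theorem 2 matches the lower bound for all $1\le W\le\log n$, using $O(\log^{10}n)$ states. In particular, the $O(\log^2 n)$ time of [8] is achievable with constant work. Theorem 3 elects a leader with polylogarithmically many states, $O(1)$ expected work and $O(\log n)$ expected time. Hence the two problems separate when work is limited.

Our protocols are deterministic and know $L$. Unlike those of [8], they use the order of the interacting pair. We have not optimized their numbers of states. Their work bounds are averages, and some nodes change state more often. We do not know how far the restriction to $n^{1-\varepsilon}$ states in the lower bound can be relaxed. The proofs are in the Appendix.

## 2 Exact majority voting with $n^{1-\varepsilon}$ states needs $TW=\Omega(\log^2 n)$

Fix $0<\varepsilon<1$ and a possibly randomized protocol with $s\le n^{1-\varepsilon}$ states. Call configurations $X(0)$ and $Y(0)$ *adjacent* if $Y(0)$ is obtained by moving one or two nodes from one state to another, where both states have count at least $n/4$ in $X(0)$. The other nodes may be in arbitrary states, so a leader is allowed. The two majority inputs with the smallest margins are adjacent.

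We work in continuous time, with each ordered pair interacting at rate $1/n$. A *reaction* $r$ is a transition $(a,b)\to(c,d)$ that changes the configuration. If it has probability $\pi_r$, its rate in configuration $x$ is
$$\lambda_r(x)=\pi_r\,x_a\,(x_b-\mathbf 1[a=b])/n .$$
Each node interacts at rate less than 2, so for every state $a$,
$$\sum_{r:\ a\text{ is a reactant of }r}\lambda_r(x)\le 2x_a. \tag{1}$$
Put $\Lambda(x)=\sum_r\lambda_r(x)$ and $\beta(x)=2\sqrt{\Lambda(x)/n}$. The first lemma is a weighted form of the familiar fact that a graph with $e$ edges has an orientation with out-degrees $O(\sqrt e)$; see [11].

**Lemma 1.** *For every configuration $x$, one can call one reactant of each reaction $r$ its* driver $p_r$ *and the other its* partner $q_r$*, so that for every state $a$,*
$$\sum_{r:\ q_r=a}\lambda_r(x)\le\beta(x)\,x_a .$$

Fix such a choice for every $x$. Set $\delta=\varepsilon/12$, $N=n^{2\delta}$ and $\theta=\lceil n^{5\delta}\rceil$. In Lemmas 2–4 we assume that
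$$T,W\ge1\qquad\text{and}\qquad TW\le(\delta\ln n/10)^2. \tag{2}$$

Let $X(t)$ be an execution from $X(0)$. Let $\tau$ be the minimum of $2T$ and the time of its $\lceil2Wn\rceil$-th reaction. A state $a$ is *rare* at time $t$ if $X_a(t)<\theta$.

We represent the discrepancy by signed *marks* placed on states. Let $M_a^\sigma$ be the number of marks of sign $\sigma\in\{+,-\}$ on state $a$. Initially there are at most two marks of each sign, and $M^+-M^-=Y(0)-X(0)$.

A mark of sign $\sigma$ on $p_r$ can *fire* $r$. It is then replaced by three marks: one of sign $\sigma$ on each product of $r$, and one of sign $-\sigma$ on $q_r$. The marks evolve by the following rules, in which rates, counts and drivers are evaluated just before the event.

- At rate $\lambda_r(X)M^+_{p_r}/X_{p_r}$, a positive mark fires $r$.
- Whenever $X$ performs $r$, some negative marks fire $r$. Their number is $M^-_{p_r}/X_{p_r}$, rounded up or down at random so as to preserve its mean.
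- After each event, all marks on states that are now rare are deleted. We call them *lost*.

The marks do not influence $X$. Define
$$m_a^\sigma(t)=\mathbf E[M_a^\sigma(t)\mid X],\qquad \varphi(t)=\frac8n\exp\Big(2\int_0^t\beta(X(t'))\,dt'\Big).$$

**Lemma 2.** *With probability $1-o(1)$, we have $m_a^\sigma(t)\le3\varphi(t)X_a(t)$ for all $a$, $\sigma$ and $t\le2T$.*

**Lemma 3.** *With probability $1-o(1)$, during $[0,\tau]$ there are at most $N$ firings and no mark is lost.*

Let $\tau^*$ be the minimum of $\tau$, the time of the first loss, and the first time at which there have been more than $N$ firings. We define a process $Y$ starting from $Y(0)$. During $[0,\tau^*]$, it performs $r$ whenever a positive mark fires $r$, and whenever $X$ performs $r$ and no mark fires. After $\tau^*$ it follows the protocol independently.

**Lemma 4.** *As long as $t\le\tau$, no mark has been lost and there have been at most $N$ firings, we have $Y=X+M^+-M^-$. On $[0,2T]$, the law of $Y$ is within total variation distance $o(1)$ of the law of an execution from $Y(0)$.*

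**Theorem 1.** *Fix $0<\varepsilon<1$, let $n$ be sufficiently large, and let $T,W\ge1$. Consider a protocol with at most $n^{1-\varepsilon}$ states and two adjacent configurations. Suppose that from the first, with probability at least $2/3$, all nodes converge to output $A$ within time $T$ and work $W$. Suppose that the same holds from the second with output $B$. Then*
$$TW\ge(\varepsilon\ln n/120)^2 .$$

For always correct protocols, Markov's inequality gives the same bound, divided by 36, when $T,W\ge1$ bound the expected time and work.

## 3 Exact majority voting in $O(\log^2 n/W)$ time with $O(W)$ work

The protocol moves the votes into a committee of $\Theta(nW/\log n)$ nodes, and only the committee keeps counters. It then cancels and doubles the votes as in [5, 8]. The counters of [8] separate the long stages. Following the idea of [12], a doubling phase uses only a constant number of committee interactions per member. We time these phases with an averaging clock, and finish with averaging that always rounds in the same direction.

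### 3.1 The protocol

**Selecting the committee.** As in [20], a node uses its roles in interactions as coin tosses. Its *rank* is the number of interactions it has as initiator before it is first a responder, truncated at a given cap. Once the rank is known, the node stops counting.

**Lemma 5.** *Suppose that the cap is between $k$ and $L$, and that $2^{-k}\ge1/(4L)$. W.h.p. all ranks are determined within $O(n\log n)$ steps, using $O(n)$ effective steps, and $(1+o(1))2^{-k}n$ nodes have rank at least $k$.*

Let $\rho=2^{-k}$ be the power of two in $(W/(4L),\,W/(2L)]$, and use the cap $k$. A node becomes a *member* when it reaches rank $k$. A *member step* is a step between two members.

**Counters and clocks.** Let $K\ll C$ be large integer constants, and put $H=CL$ and $z_h=2H+3Kh$. Each member $v$ has a *counter* $\ell_v\le7H$ and a *clock* $c_v\le L^2$, both initially 0. The member is *finished* when $\ell_v=7H$. In a member step between $u$ and $v$, each unfinished node increments its counter. If both are unfinished, their clocks become
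$$\lfloor(c_u+c_v)/2\rfloor+1\qquad\text{and}\qquad\lceil(c_u+c_v)/2\rceil+1,$$
truncated at $L^2$.

**The two tests.** In the *test for $B$*, each node holds a value $x_v$, initially $+1$ for vote $A$ and $-1$ for vote $B$. Values belong to
$$F=\{j2^{-i}:\ i,j\in\mathbb Z,\ |j|\le L^2,\ 0\le i\le2L\}\cap[-1,1].$$
Initiator $u$ and responder $v$ apply the first applicable rule below. All conditions refer to the states before the step.

1. *Cancel.* If $x_u=-x_v$, both values become 0.
2. *Hand over.* If one node is a non-member and the other is a member with value 0, they exchange values.
3. *Split.* Suppose both are members with counters in $[H,4H)$. If $x_u=0$, $|x_v|=2^{-i}$ for an integer $0\le i<L$, and $c_u\ge z_{i+1}$, both values become $x_v/2$.
4. *Round.* If both are members with counters in $[4H,7H)$, both values become the largest element of $F$ not exceeding $(x_u+x_v)/2$.

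In addition, if one of the two nodes is finished and one of them has a negative value, they raise *flag $B$*. The sum of the values never increases. So if $B$ is the majority, a negative value always exists.

The *test for $A$* runs in parallel, with its own values and with $A$ and $B$ exchanged. Interacting nodes copy each other's flags. A node with exactly one flag outputs that flag, and a node with none outputs its original vote.

**Backup.** A node with both flags takes its output from the four-state protocol [15, 18] on the original votes. We use the transitions $(A,B)\to(a,b)$, $(A,b)\to(A,a)$ and $(B,a)\to(B,b)$, in either order. They are applied only between nodes that have both flags.

A tournament covers the unlikely case of fewer than two members. Every node starts at level 0. When two nodes without flags meet at the same level, the initiator moves up one level and the responder leaves the tournament. A node reaching level $L-1$ raises both flags.

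### 3.2 Analysis of the protocol

By symmetry, assume that $A$ is the majority, with margin $g\ge1$. We show that w.h.p. the negative values in the test for $B$ disappear before any member finishes.

Let $m$ be the final number of members, and let $\mu$ be $2/m$ times the number of member steps so far. For the analysis, each member has a *depth* $d_v$. It is initially 0, and a member step sets both depths to their maximum plus 1. Note that $\ell_v,c_v\le d_v$.

**Lemma 6.** *W.h.p. $\mu\le H/4$ when the selection ends, and $\mu$ reaches $8H$ within $O(n\log n/\rho)$ steps. Between these two moments:*

*(a) the number of member steps of each member differs from $\mu$ by less than $H/2$;*

*(b) all depths are $O(\log n)$;*

*(c) $\sum_v(c_v-\mu)^2\le3m$ whenever $H/2\le\mu\le3H$.*

**Lemma 7.** *W.h.p., at some step after the selection with $\mu<H/2$, either no value is negative, or at most $m/10$ values are nonzero and all of these are held by members.*

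In the first case no negative value can appear later. The next two lemmas treat the second case.

**Lemma 8.** *W.h.p., at some later step with $\mu\le3H$, we have $\sum_vx_v=g$ and $\sum_v|x_v|\le200g$.*

**Lemma 9.** *W.h.p. all members have positive values when $\mu$ reaches $6H$.*

**Theorem 2.** *For every $1\le W\le\log n$ there is an always correct exact-majority protocol with $O(\log^{10}n)$ states which stabilizes in $O(\log^2n/W)$ time and performs $O(W)$ work in its entire execution. Both bounds hold w.h.p. and in expectation.*

## 4 Leader election in $O(\log n)$ expected time with $O(1)$ expected work

A broadcast can cost $n$ state changes, so we arrange that only $O(1)$ candidates start one, in expectation. Candidates are chosen by a geometric lottery, as in [1, 20], and wake up in order of rank. The first broadcast stops the timers of the others. Ties are settled inside a small committee.

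Ranks are now capped at $L$, and the *members* are the nodes of rank at least $\lceil\log L\rceil$. A node acts as a non-member until its rank is known. A member of rank $L-j$ is in *tier* $j$. Let $H=CL$ for a large integer constant $C$, and let $b=5\lceil\log L\rceil$.

Each node has a *key*, initially $\bot$. The other keys are pairs $(i,w)$, with an *epoch* $0\le i\le L$ and a string $w\in\{0,1\}^b$. They are ordered lexicographically, with $\bot$ smallest. Initially every node is a *contender*, and exactly the contenders output "leader". An interaction applies the following rules in order.

1. A contender that sees a larger key resigns. If two contenders have equal keys, the responder resigns.
2. A member copies any larger key that it sees. A non-member copies a larger key only if its epoch is 0.
3. A member with key $\bot$ counts its interactions, whether or not it has resigned. If it is in tier $j$, it *wakes* at its $(j+1)^2H$-th interaction. It then becomes a contender and draws a key of epoch 0.
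4. A node that has woken and has not resigned since draws a key of the next epoch after every $L^3$ further interactions. It stops counting at epoch $L$.

The string in a newly drawn key consists of the node's roles in its last $b$ interactions. Only counting nodes record these roles. The number of states is polylogarithmic.

Let $L-J$ be the largest rank, and let $Z$ be the number of nodes that have it.

**Lemma 10.** $\mathbf E[J^2]=O(1)$ *and* $\mathbf E[Z^2]=O(1)$.

**Theorem 3.** *There is an always correct leader election protocol with polylogarithmically many states which stabilizes in $O(\log n)$ expected time and performs $O(1)$ expected work in its entire execution.*

The three theorems and the $\Omega(\log n)$ bound of [19] give the following separation.

**Corollary 1.** *Fix $0<\varepsilon<1$. Among always correct protocols with at most $n^{1-\varepsilon}$ states and $O(1)$ expected work, the optimal expected stabilization time is $\Theta(\log n)$ for leader election and $\Theta(\log^2n)$ for exact majority.*

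## Appendix

### A.1 Proofs for Section 2

**Proof of Lemma 1.** The *degree* of a node is the total rate of reactions involving it. It depends only on the node's state, and the degrees sum to $2\Lambda$. Let the driver be the reactant of larger degree, and the initiator in case of a tie. For reactions of rate 0 the choice is arbitrary.

Consider a node of degree $D>0$. At most $2\Lambda/D$ nodes have degree at least $D$, and it meets each of them at rate $2/n$. So it acts as a partner at rate at most
$$\min\{D,\ 4\Lambda/(nD)\}\le2\sqrt{\Lambda/n}.$$
Sum over the nodes in state $a$. $\square$

**Proof of Lemma 2.** Given $X$, the expected numbers of firings are linear in $M$, and the set of rare states is determined. Hence $m(t)$ depends only on $X$ up to time $t$, and it evolves as follows. Positive mass fires $r$ continuously at rate $\lambda_rm^+_{p_r}/X_{p_r}$. Negative mass $m^-_{p_r}/X_{p_r}$ fires whenever $X$ performs $r$. Mass on rare states is deleted.

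Let $k=\lceil\ln^3n\rceil$, and put
$$z_a=X_a+k^3,\qquad y_a^\sigma=\frac{m_a^\sigma}{\varphi z_a},\qquad \Phi=\sum_{a,\sigma}z_a\,e^{ky_a^\sigma}.$$
Initially all $y_a^\sigma\le1$. Stop the process when some $y_a^\sigma\ge2$. We bound the drift of $\Phi$ before that time. Deletions only decrease $\Phi$, so we omit them from the calculation.

Each summand of $\Phi$ is $G(\nu,z)=ze^{k\nu/z}$, evaluated at $\nu=m_a^\sigma/\varphi$ and $z=z_a$. With $y=\nu/z$,
$$\partial_\nu G=ke^{ky},\qquad\partial_zG=(1-ky)e^{ky},$$
and the second derivatives are $O(k^2e^{ky}/z)$. A reaction of $X$ changes $\nu$ and $z$ by $O(1)$, and only at its reactants and products. Since $z\ge k^3$, replacing such a jump of $G$ by its linear approximation causes an error of $O(e^{ky}/k)$.

Fix a reaction $r$ of positive rate, with driver $p$ and partner $q$, and put $f^\sigma=m_p^\sigma/(\varphi X_p)$. Either $m_p^\sigma=0$ or $X_p\ge\theta$. Therefore $kf^\sigma=ky_p^\sigma+o(1)$, uniformly. The continuous part and the jump part of $r$ together contribute to the drift $\lambda_r$ times the sum of the following terms, over both signs $\sigma$. The linear terms add, so this also covers the case where some of the four states coincide.

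- At each product $c$, the increment of $(\nu,z)$ is $(f^\sigma,1)$. Since $2+t\le e^{1+t}$ for all real $t$, the term is
$$e^{ky_c^\sigma}\big(k(y_p^\sigma-y_c^\sigma)+1+o(1)\big)\le e\cdot e^{ky_p^\sigma}.$$
- At the driver, the increment is $(-f^\sigma,-1)$. The term is $e^{ky_p^\sigma}(-1+o(1))\le0$.
- At the partner, the increment is $(f^{-\sigma},-1)$. Since $t\le e^t$, the term is
$$e^{ky_q^\sigma}\big(ky_p^{-\sigma}+ky_q^\sigma-1+o(1)\big)\le2ky_q^\sigma e^{ky_q^\sigma}+e^{ky_p^{-\sigma}}.$$

Now sum over $r$. By (1), the exponentials indexed by drivers contribute at most $2(2e+1)\Phi\le13\Phi$. By Lemma 1, the remaining terms contribute at most
$$2\beta\sum_{a,\sigma}ky_a^\sigma z_ae^{ky_a^\sigma}.$$
The growth of $\varphi$ changes each $\nu$ at rate $-2\beta\nu$, which contributes exactly the negative of this expression.

Thus the stopped process $e^{-13t}\Phi(t)$ is a nonnegative supermartingale. Initially $\Phi\le2(n+sk^3)e^k\le4ne^k$, and at the stopping time $\Phi\ge e^{2k}$. The probability of stopping by time $2T$ is therefore at most $4ne^{26T-k}$. This is $o(1)$, because $T\le\ln^2n$ by (2).

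Before the stopping time, $m_a^\sigma\le2\varphi z_a\le3\varphi X_a$ if $a$ is not rare, and $m_a^\sigma=0$ if it is. $\square$

**Proof of Lemma 3.** The integral $\int_0^\tau\Lambda(X)\,dt$ is stochastically dominated by a sum of $\lceil2Wn\rceil$ independent exponential variables of mean 1. So it is at most $3Wn$ with probability $1-o(1)$. In that case the Cauchy–Schwarz inequality gives
$$\int_0^\tau\beta(X)\,dt\le2\sqrt{2T\cdot3W}\le5\sqrt{TW},$$
and (2) gives $\varphi(\tau)\le8n^{\delta-1}$.

Put $\eta=24n^{\delta-1}$. Let $\tau'$ be the minimum of $\tau$ and the first time at which some $m_a^\sigma$ exceeds $\eta X_a$. It is determined by $X$, and by Lemma 2 it equals $\tau$ with probability $1-o(1)$. We count events in $[0,\tau']$.

Given $X$, positive marks fire $r$ at expected rate at most $\eta\lambda_r(X)$. Each occurrence of $r$ in $X$ fires at most $\eta$ negative marks in expectation. Consider any class of reactions, possibly depending on the current configuration of $X$. The expected number of firings in this class is then at most $2\eta$ times the expected number of such reactions of $X$ in $[0,2T]$. For the class of all reactions, this gives $O(\eta nT)=o(N)$ expected firings.

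Call a reaction *risky* if one of its reactants or products has count less than $\theta+2$. We claim that $X$ performs $O(s\theta T)$ risky reactions in expectation. By (1), this bound holds for the reactions that have a reactant of count less than $\theta+4$. Each of those decreases
$$R=\sum_a\min\{X_a,\theta+2\}$$
by at most 2. No other reaction decreases $R$, and every other risky reaction increases it by at least 1. Since $0\le R\le s(\theta+2)$, the claim follows.

Marks can be lost in two ways. A firing may place up to three marks on rare states. A reaction of $X$ may make its reactants rare, which loses $O(\eta\theta)$ marks in expectation. In both cases the reaction is risky. The expected number of lost marks is therefore
$$O(\eta\theta\cdot s\theta T)=O(n^{11\delta-\varepsilon}T)=o(1).$$
Markov's inequality completes the proof. $\square$

**Proof of Lemma 4.** Before $\tau^*$ there are at most $2N+4=o(\theta)$ marks, all on states of count at least $\theta$. So at most one negative mark fires at a time. A firing of sign $\sigma$ changes $M^+-M^-$ by $\sigma$ times the change that the reaction makes to a configuration. This proves the identity for $Y$.

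Put $\Delta=Y-X$. Let $\xi_a=|\Delta_a|/X_a$, with $\xi_a=0$ for rare $a$. Up to $\tau^*$, in the filtration of the joint process, $Y$ performs $r$ with intensity
$$\tilde\lambda_r=\lambda_r(X)\,(1+\Delta_{p_r}/X_{p_r}),$$
understood as 0 if $\lambda_r(X)=0$. Both $\tilde\lambda_r$ and the correct intensity $\lambda_r(Y)$ equal $\lambda_r(X)(1+O(\xi_{p_r}+\xi_{q_r}))$. In particular they vanish together, so $Y$ performs only applicable reactions. By (1),
$$\sum_r\frac{(\tilde\lambda_r-\lambda_r(Y))^2}{\lambda_r(Y)}=O\Big(\sum_aX_a\xi_a^2\Big)=O(N^2/\theta)=O(n^{-\delta}).$$
After $\tau^*$ the two intensities agree.

The intensities are bounded, their ratio lies between two positive constants, and $Y$ performs one reaction at a time. The change-of-intensity theorem for point processes [9, Chapter VI] then gives an equivalent measure $\mathbf Q$ under which $Y$ has intensities $\lambda_r(Y)$ on $[0,2T]$. Under $\mathbf Q$, the process $Y$ is an execution of the protocol. The relative entropy of the original measure with respect to $\mathbf Q$ is
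$$\mathbf E\int_0^{2T}\sum_r\Big(\tilde\lambda_r\ln\frac{\tilde\lambda_r}{\lambda_r(Y)}-\tilde\lambda_r+\lambda_r(Y)\Big)dt .$$
Since $u\ln(u/v)-u+v\le(u-v)^2/v$, this is $O(Tn^{-\delta})=o(1)$. Apply Pinsker's inequality. $\square$

**Proof of Theorem 1.** Suppose the bound fails, so that (2) holds. Say that a path *succeeds with $A$* if, for some $t\le2T$, it has at most $Wn$ reactions in $[0,t]$ and all outputs are $A$ throughout $[t,2T]$. Define success with $B$ in the same way.

With probability $1-o(1)$, at least $Tn$ interactions occur by continuous time $2T$. Hence $X$ succeeds with $A$ with probability at least $2/3-o(1)$. By Lemma 4, $Y$ succeeds with $B$ with probability at least $2/3-o(1)$. So with positive probability both succeed and the event of Lemma 3 holds.

On this event, either $\tau=2T$, or both processes have performed at least $2Wn-N>Wn$ reactions by time $\tau$. In both cases all nodes of $X(\tau)$ output $A$ and all nodes of $Y(\tau)$ output $B$. Thus $\|X(\tau)-Y(\tau)\|_1=2n$. By Lemma 4, this distance is at most $2N+4$, a contradiction. $\square$

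### A.2 Proofs for Section 3

Each estimate below is applied to the process stopped when a previously established w.h.p. property first fails. We also use the standard broadcast bound [5, 8]: a message copied at every meeting reaches all of $m$ nodes within $O(m\log m)$ uniformly random steps among them, except with probability $m^{-\alpha}$ for any chosen constant $\alpha$.

**Proof of Lemma 5.** By Chernoff's bound, w.h.p. every node has $L$ interactions within $O(n\log n)$ steps.

Condition on the sequence of unordered pairs. The orientations of the steps are then independent fair coins, and a node has rank at least $i$ with probability $2^{-i}$, for $i$ up to the cap. At most $nL$ coins matter, and each affects at most two ranks. By the bounded differences inequality, w.h.p. the number of nodes of rank at least $k$ is $2^{-k}n\pm n^{2/3}$, and the ranks sum to at most $2n$. The number of effective steps is at most this sum plus $n$. $\square$

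**Proof of Lemma 6.** In a uniformly random step among $m$ nodes, the expectation of $\sum_v2^{d_v}$ grows by a factor of at most $1+6/m$. So w.h.p. $j$ steps increase the maximum depth by $O(j/m+\log n)$.

Apply this first to all $n$ nodes during the selection, counting every interaction. When the selection ends, all depths are $O(\log n)$, with a constant independent of $C$. For large $C$, all counters, and hence $\mu$, are then at most $H/4$.

From then on, member steps are independent uniform pairs of members, and each step is a member step with probability $m(m-1)/(n(n-1))$. Reaching $\mu=8H$ takes at most $4Hm$ member steps. Chernoff's bound gives the bound on the number of steps and part (a). The depth estimate gives part (b).

By (a) and (b), while $\mu\le3H$ no member is finished and no clock is truncated. So $\mu$ is the mean of the clocks. Put $y_v=c_v-\mu$ and $V=\sum_vy_v^2$. A member step between $u$ and $v$ changes the sum of squares about the old mean by at most
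$$-\tfrac12(y_u-y_v)^2+2(y_u+y_v)+\tfrac52 .$$
Moving to the new mean only decreases the sum. We have $\mathbf E(y_u+y_v)=0$ and $\mathbf E(y_u-y_v)^2=2V/(m-1)$. Hence the next value of $V$ has conditional expectation at most $(1-1/m)V+5/2$.

After $j$ member steps following the selection, therefore,
$$V\le(1-1/m)^j\,mL^4+\tfrac52m+\sum_{i\le j}(1-1/m)^{j-i}D_i,$$
where the $D_i$ are martingale differences of size $O(L^4)$. In the range of (c) we have $Hm/8\le j\le2Hm$. The first term is then $o(m)$, and by Azuma's inequality the last is at most $m/4$ w.h.p. $\square$

**Proof of Lemma 7.** Consider two consecutive periods of $\lceil Hn^2/(32m)\rceil$ steps after the selection. W.h.p. $\mu<H/2$ at their end. By Lemma 6(a), only rules 1 and 2 have been used until then, so all values are 0 or $\pm1$.

While at least $m/20$ values are positive, each negative value is cancelled with probability at least $m/(20n^2)$ per step. So for large $C$, w.h.p. the first period ends either with no negative value or with fewer than $m/20$ positive values.

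In the latter case fewer than $m/10$ values are nonzero, because $g>0$. Each non-member then meets a member of value 0 with probability at least $m/(2n^2)$ per step. W.h.p. all non-members have value 0 after the second period. $\square$

**Proof of Lemma 8.** Non-members keep the value 0 from now on. By Lemma 6(a), rule 4 is not used while $\mu\le3H$. So the values sum to $g$, their nonzero moduli are powers of two, and $\sum_v|x_v|^p$ is nonincreasing for every $p\ge1$.

For $1\le h\le L$, *phase $h$* is the period $z_h-K\le\mu\le z_h+2K$. Phase 0 ends when phase 1 starts. The *active part* of phase $h$ is its last third, which has $Km/2\pm1$ member steps. For $C\ge5K$, phases $1,\dots,L$ lie within $2H\le\mu\le3H$, where all counters permit splitting.

Let $h^*$ be the largest $h\ge0$ with $2^hg\le m/100$, or 0 if there is none. We prove by induction on $h\le h^*$ that at the end of phase $h$,
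$$\Psi_h:=4^h\sum_vx_v^2\le m/10. \tag{3}$$
Lemma 7 gives the case $h=0$. For $h\ge1$, call a nonzero value *large* if its modulus exceeds $2^{-h}$, and *small* if its modulus is less than $2^{-h}$.

*There are few small values.* A split that creates small values needs $\mu>H/2$ and an initiator with clock at least $z_{h+1}$. Until phase $h$ ends, $z_{h+1}-\mu\ge K$. By Lemma 6(c), a member step has such an initiator with probability at most $3/(z_{h+1}-\mu)^2$. As $\mu$ advances by $2/m$ per member step, these probabilities sum to at most $2m/K$. So w.h.p. there are at most $3m/K$ such splits. For large $K$, there are at most $m/100$ small values throughout phase $h$.

*Large values split quickly.* By induction, $\Psi_h\le0.4m$ throughout phase $h$. So at most $0.41m$ values are nonzero. In the active part, at most $3m/K^2$ clocks are below $z_h$. Hence at least $m/2$ members have value 0 and clock at least $z_h$. Each large value therefore splits with probability at least $1/(2m)$ in each member step of the active part.

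*No value is very large.* Fix a large constant $p\ge2$, and put $\Theta_h=\sum_v(2^h|x_v|)^p$, setting it to 0 if the process has been stopped. Values that are not large contribute at most $m$. A split removes at least half of a value's contribution. So in the active part, the next value of $\Theta_h$ has conditional expectation at most
$$(1-1/(4m))\,\Theta_h+1/4.$$
Writing $E_h$ for the expectation of $\Theta_h$ at the end of phase $h$, we obtain $E_h\le m+2^pe^{-K/9}E_{h-1}$. For $K$ large in terms of $p$, this gives $E_h\le2m$ in every phase. Apply Markov's inequality at the end of phase $h-1$. Except with probability $O(n^{1-p/10})$, we have $2^h|x_v|\le n^{1/10}$ for all $v$ throughout phase $h$.

*The potential decreases.* Suppose that $\Psi_h>m/10$ at a member step of the active part. If the large values contribute at least $m/50$ to $\Psi_h$, splitting decreases $\Psi_h$ by at least $1/200$ in expectation.

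Otherwise, at least $m/10-m/50-m/100=0.07m$ values have modulus exactly $2^{-h}$. Among these, the numbers of positive and negative values differ by at most
$$2^hg+m/50+m/100\le0.04m.$$
So each sign occurs at least $0.015m$ times, and cancellation decreases $\Psi_h$ by at least $1/2000$ in expectation.

One step changes $\Psi_h$ by at most $2n^{1/5}$. By Azuma's inequality, w.h.p. either $\Psi_h$ falls to $m/10$ during the active part, or it decreases by at least $Km/5000$. The second alternative is impossible for $K>2000$. This proves (3).

At the end of phase $h^*$, the Cauchy–Schwarz inequality gives $\sum_v|x_v|\le m2^{-h^*}\le200g$. $\square$

**Proof of Lemma 9.** Start at the step given by Lemma 8. From then on, only member steps change values. Whenever one of the rules applies in such a step, it replaces both values by their average rounded down to $F$. In rules 1 and 3 the average already belongs to $F$.

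Put $\gamma=2/L^2$. Rounding $x\in[-1,1]$ down to $F$ causes an error of at most $\gamma\max\{|x|,1/n\}$. To see this, use the multiples of $2^{-i}$ for the largest $i\le2L$ with $|x|\le L^22^{-i}$.

Give each member two auxiliary real numbers, initially $y_v=x_v$ and $w_v=|x_v|+1/n$. Average them exactly in every member step in which a rule applies. Then $w_v\ge\max\{|y_v|,1/n\}$ at all times. We claim that
$$|x_v-y_v|\le\big((1+\gamma)^{d_v}-1\big)w_v. \tag{4}$$
Consider an averaging step, let $d$ be the larger of the two old depths, and denote averages by bars. By induction $|\bar x-\bar y|\le((1+\gamma)^d-1)\bar w$. So $|\bar x|\le(1+\gamma)^d\bar w$, and rounding adds an error of at most $\gamma(1+\gamma)^d\bar w$. This proves (4). By Lemma 6(b), its right-hand side is $O(w_v/L)$.

By Lemma 6(a), every member step with $5H\le\mu\le6H$ is an averaging step. For both $y$ and $w$, each such step multiplies the expected sum of squared deviations from the mean by at most $1-1/m$. There are $Hm/2\pm1$ such steps. The mean of $y$ is $g/m$, and the mean of $w$ is at most $201g/m$.

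For large $C$, Markov's inequality shows that w.h.p., at the end of this period, $y_v\ge g/(2m)$ and $w_v\le202g/m$ for all members. Then (4) gives $x_v>0$. $\square$

**Proof of Theorem 2.** The two values take $O(L^6)$ states, the counter and clock $O(L^3)$, and the tournament $O(L)$. A node that is still determining its rank needs no counter or clock. The total is $O(L^{10})$.

*Effective steps outside the four-state protocol.* The tournament and the flags cause $O(n)$ effective steps. A change of value involving a non-member sets that node's value to 0, so there are $O(n)$ of these. At most $7Hm$ member steps involve an unfinished member, and only these can increase the number of nonzero values. The remaining changes of value are cancellations, which decrease that number. Apart from the selection, there are thus always $O(n+Hm)$ such effective steps.

*The likely execution.* By Lemmas 6–9, w.h.p. the test for $B$ never raises its flag, and all members finish within $O(n\log n/\rho)$ steps. The test for $A$ always contains a negative value. So each later step raises flag $A$ with probability at least $(m-1)/n^2$. W.h.p. the flag is raised and reaches every node within another $O(n\log n/\rho)$ steps.

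At most $2^{i+1}$ nodes can be at level $L-1-i$ of the tournament at one time. Fix a constant $j$. To reach level $L-1$, the tournament needs a meeting at each of the $j$ preceding levels, and each such meeting has conditional probability $O(n^{-2})$ per step. This happens within $O(n\log^2n)$ steps with probability $O((\log^2n/n)^j)$. So w.h.p. flag $A$ halts the tournament first.

The protocol has then stabilized, and the four-state protocol is never started. The time is $O(\log n/\rho)=O(\log^2n/W)$. By Lemma 5 and the count above, the total work is $O(1+\rho H)=O(W)$.

*Correctness and expectations.* In every execution, the rules outside the four-state protocol make $O(n\log n)$ effective steps. While one of these is possible, the expected wait for one is at most $n^2$ steps.

Consider a configuration in which none is possible. All nodes have the same flags. They have at least one flag. Otherwise the nodes remaining in the tournament would have distinct levels below $L-1$, although the sum of $2^{\text{level}}$ over them is always $n$.

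If there is exactly one flag, it was raised by a test. So there are at least two members, and all members are finished. A negative value in the test for $A$ could then raise flag $A$, so the one flag present is $A$.

If both flags are present, the four-state protocol runs on all nodes. After at most $n/2$ further cancellations only strong $A$ votes remain, and after at most $n$ further conversions it halts with the correct output. This takes $O(n^3)$ expected steps.

Thus from every reachable configuration, all state changes end, with correct outputs, within $O(n^3\log n)$ expected steps. The likely event above is determined by the first $O(n\log n/\rho)$ steps. Making its failure probability at most $n^{-4}$ gives both bounds in expectation. $\square$

### A.3 Proofs for Section 4

**Proof of Lemma 10.** Condition on the sequence of unordered pairs. Fix $j$, let $E_v$ be the event that $v$ has rank at least $L-j$, and let $N_j$ be the number of these events that occur. Each has probability $p=2^{j-L}$, and $2^{j-1}\le np\le2^j$.

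The event $E_v$ prescribes the orientations of $L-j$ steps. Two such events either use disjoint sets of steps or are incompatible, since a step has only one initiator. So any $i$ of them hold together with probability at most $p^i$. This gives $\mathbf E[N_j^4]=O(16^j)$.

Conditioning on $E_v$ makes the incompatible events false and leaves the joint law of the others unchanged. So it cannot decrease the probability that none of a given set of other events occurs. Equivalently, $E_v$ has probability at least $p$ given that none of them occurs. Hence
$$\mathbf{Pr}[J>j]=\mathbf{Pr}[N_j=0]\le(1-p)^n\le\exp(-2^{j-1}).$$
This bounds $\mathbf E[J^2]$. Since $Z=N_J$, the Cauchy–Schwarz inequality gives
$$\mathbf E[Z^2]\le\sum_j\sqrt{\mathbf E[N_j^4]\;\mathbf{Pr}[J\ge j]}=O(1).\qquad\square$$

**Proof of Theorem 3.** *Correctness.* Every rule preserves the property that some contender holds the largest key in the population. Keys only increase, each node wakes at most once, and all counting is bounded. So each node changes state only polylogarithmically often. If two contenders exist, their meeting is effective. From any reachable configuration, the protocol therefore halts with exactly one contender within $n^3\operatorname{polylog}n$ expected steps. Events of probability at most $n^{-4}$ that are determined by the first $O(nL^4)$ steps thus contribute negligibly to both expectations.

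*The schedule.* Let $\mathcal G$ be the event that the following two properties hold, where $C_1$ is a large constant.

- For all $L\le a\le2L^4$, the $a$-th interaction of every node occurs at step $(a\pm C_1\sqrt{aL})\,n/2$.
- A broadcast from any node, started at any of the first $2nL^4$ steps, would finish within $C_1nL$ steps.

This event depends only on the unordered pairs. It holds w.h.p., by Chernoff's bound and the broadcast bound. W.h.p. the conclusions of Lemma 5 also hold, so there are $m=\Theta(n/L)$ members. Moreover, w.h.p. every broadcast among the members that starts in this period, after the selection, finishes within $O(nL^2)$ steps. We assume all these events and take $C\gg C_1^2$.

Every node has had $L$ interactions before any node has had $H/2$. The windows in which consecutive tiers can wake are at least $Hn$ steps apart. Within one tier, the windows for drawing keys of consecutive epochs are $\Omega(nL^3)$ steps apart. It follows that:

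1. Only nodes of tier $J$ wake.
2. The largest key of epoch 0 reaches every node by time $O((J+1)^2L)$, before any key of epoch 1 is drawn.
3. The largest key of each later epoch reaches all members before the next epoch starts.

*Ties.* For each member and each epoch, consider the string that the member would draw if it were still competing. Condition on the unordered pairs, with $\mathcal G$ holding, and on the ranks. The steps that determine these strings come after those that determine the ranks, so their orientations are still independent fair coins.

Compare the strings of two members position by position. If a position uses the same step for both, their roles differ. Otherwise the later of the two steps was not used at an earlier position. So each position agrees with conditional probability at most $1/2$.

Consequently, the probability that $\mathcal G$ holds and two nodes of tier $J$ have the same string in epoch 0 is at most $2^{-b}\mathbf E[Z^2]=O(L^{-5})$. The probability that $\mathcal G$ holds and some two members agree in all epochs is at most $n^22^{-bL}$, which is negligible.

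*Time.* If there is no tie in epoch 0, one contender remains once the largest key of that epoch has reached every node. No node can wake afterwards, so the protocol has stabilized. If there is a tie, two nodes can both remain contenders after the last epoch's broadcast only if their strings agree in every epoch. So w.h.p. the protocol stabilizes by time $O(L^4)$. By Lemma 10, the expected time is
$$O\big(L\cdot\mathbf E[(J+1)^2]\big)+O(L^{-5}\cdot L^4)+o(1)=O(\log n).$$

*Work.* Ranks and resignations cause $O(n)$ effective steps. Counting under rule 3 causes $O(m(J+1)^2H)=O((J+1)^2n)$, and counting under rule 4 causes at most $ZL^4$. There are at most $Z$ keys of epoch 0, each copied at most $n$ times. There are at most $ZL$ later keys, each copied at most $m$ times. The total work is therefore $O((J+1)^2+Z)$, which has constant expectation by Lemma 10. $\square$
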